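# ZO-SIGNSGD VIA TWO GAUSSIAN DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-signSGD moves along the coordinate-wise sign of a gradient estimate built from $q$ random directions. We ask which direction laws, and which $q$, make it converge under constraints, on nonsmooth objectives, and under Gaussian gradient noise. With two Gaussian directions the expected step is exactly the normalized gradient, and the method converges in all three settings. It fails in all three with any other number of Gaussian directions, and with any number of spherical ones. Among laws with i.i.d. symmetric coordinates of finite variance, no other choice succeeds in every dimension. For one direction we classify all laws: constraints force the uniform law on the $\ell_1$ sphere, while noise forces multiples of $\{0,\pm1\}$-vectors. The $\ell_1$ rule, and the Gaussian rule with a small shift of its query point, attain the rate $O(\sqrt d/\sqrt T)$ on constrained nonsmooth weakly convex problems.

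## 1 INTRODUCTION

Liu et al. (2019) introduced ZO-signSGD and analyzed it on smooth unconstrained problems. They sample directions from the sphere, offer Gaussian directions as an alternative, and prove a bound that improves as $q$ grows. They leave nonsmooth and constrained problems for future work.

As $q\to\infty$ the method approaches signSGD, which can fail on nonsmooth convex functions (Karimireddy et al., 2019) and under Euclidean projection (Chen et al., 2019). For finite $q$, however, the estimation error randomizes the sign and changes the mean of the step. Can this error cancel the distortion of the sign exactly? We show that it can, but only for very particular choices.

**Contributions**

- We show that two Gaussian directions make the sign vector an unbiased estimate of the normalized gradient, and we characterize this choice (Theorem 1).
- We determine all one-direction laws that handle constraints, and all that handle Gaussian noise. The two families are disjoint (Theorem 2).
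- We prove rates with no batch-size error floor for constrained nonsmooth problems and for symmetric unimodal noise (Theorems 3 and 4).

| Directions | $q$ | Constraints | Nonsmoothness | Gaussian noise |
|---|---|---|---|---|
| Gaussian | $2$ | converges | converges | converges |
| Gaussian | $\ne2$ | fails | fails | fails |
| Euclidean sphere | any | fails | fails | fails |
| $\ell_1$ sphere, Laplace | $1$ | converges | converges | fails |
| Rademacher, random coordinate | $1$ | fails | fails | converges |

**Related work** Known repairs of signSGD change the update. They add error feedback (Karimireddy et al., 2019), change the projection metric (Chen et al., 2019), or randomize the sign of a computed gradient (Safaryan & Richtárik, 2021; Yu et al., 2026). We keep the update and choose only the directions.

Comparison methods estimate normalized gradients without restricting steps to sign vectors (Saha et al., 2021). Scheinberg & Xiong (2026) use $\tilde O(d/\epsilon^2)$ comparisons under regularity and growth conditions on the level sets. For Lipschitz convex objectives, our $\ell_1$ rule reaches objective error $\epsilon$ with $O(d/\epsilon^2)$ comparisons and no such conditions.

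Several ingredients are known. The probability that a Gaussian sample correlation is positive is classical (Fisher, 1915). Regev & Toner (2009) linearize the arcsine law by other means, for a communication problem. The $\ell_1$ divergence identity was brought to zeroth-order (ZO) optimization by Akhavan et al. (2022). To our knowledge, the characterizations and the convergence guarantees below are new.

## 2 ZO-SIGNSGD & ITS MEAN FIELD

**Preliminaries** We minimize $f(x)=\mathbb E_i f_i(x)$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. Throughout, $d\ge3$, the infimum $f^*$ is finite, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sign}(0)=0$.

A *rule* is a pair $(\nu,q)$, where $\nu$ is a law on $\mathbb R^d\setminus\{0\}$ whose support spans $\mathbb R^d$. We call $\nu$ *symmetric* if it is invariant under permutations and sign changes of the coordinates.

---
**Algorithm 1** Projected ZO-signSGD with rule $(\nu,q)$

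For $k=0,\dots,T-1$, draw a sample $i$ and independent $u_1,\dots,u_q\sim\nu$, and set
$$s_k=\operatorname{sign}\Big(\sum_{j=1}^q\frac{f_i(x_k+\mu u_j)-f_i(x_k-\mu u_j)}{2\mu}\,u_j\Big),\qquad x_{k+1}=\Pi_{\mathcal X}(x_k-\delta s_k).\tag{1}$$
Return $x_R$, with $R$ uniform on $\{0,\dots,T-1\}$.

---

**The mean field** On a linear function with gradient $g$, the expected step is
$$A(g)=\mathbb E\operatorname{sign}\Big(\sum_{j=1}^q\langle g,u_j\rangle u_j\Big).\tag{2}$$
This map is bounded, odd and invariant under positive scaling of $g$. We call it *aligned* if $A(g)\in\mathbb Rg$ for every $g$. We call it *conservative* if $A=\nabla\Phi$ in the sense of distributions, where $\Phi(g)=\langle g,A(g)\rangle$.

## 3 THREE TESTS FOR A RULE

We test rules on three small classes of convex problems.

**P1 (constraints):** $f_i=f$ is linear and $\mathcal X$ is the unit ball. The error is $f-f^*$.

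**P2 (nonsmoothness):** $f_i(x)=f(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_n,x\rangle\}$ and $\mathcal X=\mathbb R^d$. The error is $f$.

**P3 (noise):** $f_i(x)=f(x)+\langle\xi_i,x\rangle$ with $\xi_i\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $\mathcal X=\mathbb R^d$. Here $f$ is convex and has a bounded Lipschitz gradient. The error is $\|\nabla f\|$.

Take $\delta=1/\sqrt{dT}$, as in Liu et al. (2019). A rule *passes* a test if, for every problem in the class and Lebesgue-almost every $x_0\in\mathcal X$,
$$\lim_{T\to\infty}\ \limsup_{\mu\to0}\ \mathbb E[\operatorname{error}(x_R)]=0.$$
The inner limit removes the finite-difference bias, so any failure is due to the sign.

## 4 CONVERGENCE ANALYSIS OF ZO-SIGNSGD

Our rates hold on larger classes than the tests. Each rate uses one of the following assumptions.

**A1:** $f_i=f$ is $G$-Lipschitz on $\mathbb R^d$, and $f+\frac\rho2\|\cdot\|^2$ is convex.

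**A2:** $\mathcal X=\mathbb R^d$, $f$ is $L$-smooth, and each $f_i$ is differentiable. At every $x$, the noise $\xi=\nabla f_i(x)-\nabla f(x)$ has $\mathbb E\|\xi\|^2\le\sigma^2$, and each $\langle w,\xi\rangle$ is symmetric and unimodal about zero.

We first translate the tests into conditions on the mean field.

**Proposition 1** *(a) If a rule passes P1, then $A$ is aligned. (b) If $\nu$ is symmetric and the rule passes P2, then $A$ is aligned. (c) If a rule passes P3, then $A$ is conservative. (d) If $A(g)=c(g)\,g/\|g\|$ for $g\neq0$, with $\inf c>0$, then the rule passes P1 and P2.*

**Proof:** See Appendix 1. □

**Proposition 2** *For $q$ standard Gaussian directions, $A_l(g)=\psi_q(g_l/\|g\|)$, where*
$$\psi_q(t)=\frac{\int_0^t(1-s^2)^{(q-2)/2}\,ds}{\int_0^1(1-s^2)^{(q-2)/2}\,ds}.$$
*In particular, $q=2$ gives*
$$A(g)=g/\|g\|.\tag{3}$$

**Proof:** See Appendix 2. □

One direction gives $\psi_1=\frac2\pi\arcsin$, which favors the large coordinates of $g$. Three or more directions favor the small ones. Two directions give no distortion, by Archimedes' theorem that a coordinate of a uniform point on $S^2$ is uniform.

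**Theorem 1** *Two standard Gaussian directions pass P1, P2 and P3. Conversely:*

*(a) Any rule that passes P1 and P3 has $A(g)=c\,g/\|g\|$ almost everywhere, for a constant $c$.*

*(b) Gaussian directions with $q\ne2$, and uniform spherical directions with any $q$, fail each of the three tests.*

*(c) Fix $q$ and a symmetric law on $\mathbb R\setminus\{0\}$ of variance one. If directions with i.i.d. coordinates from this law pass P1 and P3 in every dimension, then the law is Gaussian and $q=2$.*

**Proof:** See Appendix 3. □

The next theorem shows that one direction is never enough, whatever its law.

**Theorem 2** *Let $q=1$ and $u\sim\nu$.*

*(a) The rule passes P1 if and only if $\pm u/\|u\|_1$, with an independent fair sign, is uniform on the $\ell_1$ sphere. For symmetric $\nu$, the same condition characterizes P2.*

*(b) The rule passes P3 if and only if $u$ is almost surely a multiple of a vector in $\{0,\pm1\}^d$.*

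*Hence no one-direction rule passes both P1 and P3.*

**Proof:** See Appendix 4. □

We turn to rates. Under A1 and for $0<\lambda\le1/(2\rho)$, define the Moreau envelope
$$\varphi(x)=\min_{z\in\mathcal X}\{f(z)+\|z-x\|^2/(2\lambda)\}.$$
Its gradient is the standard measure of stationarity (Davis & Drusvyatskiy, 2019). Put $\kappa(r)=2Gr+\rho r^2$. We consider two schemes, each with a bias $\beta$ that vanishes polynomially in $\mu$.

(i) Use one direction, uniform on the unit $\ell_1$ sphere. Set $\beta=\kappa(\mu)/G+2\sqrt{\lambda\kappa(\mu)}$.

(ii) Use two Gaussian directions, and center both differences in (1) at $x_k+\sqrt\mu\,\zeta_k$ for a fresh $\zeta_k\sim\mathcal N(0,I)$. With $\bar\kappa=\kappa(\sqrt{\mu d})$, set $\beta=\bar\kappa/G+8\sqrt{d\lambda\bar\kappa}+32\lambda\sqrt{dG\bar\kappa}$.

The shift in (ii) is the double perturbation of Duchi et al. (2015).

**Theorem 3** *Assume A1 and $x_0\in\mathcal X$. There is a universal $c\in(0,1]$ such that both schemes satisfy the following.*

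*(a) If $\rho>0$, $\Delta\ge f(x_0)-f^*$, $\lambda=1/(2\rho)$ and $\delta=\sqrt{\Delta/(\rho dT)}$, then*
$$\mathbb E\|\nabla\varphi(x_R)\|^2\le\frac{8G}{c}\Big(\sqrt{\rho\Delta d/T}+\rho\beta\Big).$$

*(b) If $\rho=0$, a minimizer lies within distance $r_0$ of $x_0$, $\delta=r_0/\sqrt{dT}$ and $\lambda=\delta T/G$, then*
$$\mathbb Ef(x_R)-f^*\le\frac{2G}{c}\Big(r_0\sqrt{d/T}+\beta\Big).$$

**Proof:** See Appendix 5. □

Scheme (i) uses one comparison per step. Yet (b) matches, up to a logarithm, the bound $\Omega(d\epsilon^{-2}/\log(1/\epsilon))$ that Zhang et al. (2026) prove for $\epsilon\ge d^{-1/2}$ and all randomized methods with exact function values on the unit ball.

**Theorem 4** *Assume A2, and let $\varepsilon_T=(f(x_0)-f^*)/(\delta T)+Ld\delta/2$. With two Gaussian directions,*
$$\limsup_{\mu\to0}\mathbb E\|\nabla f(x_R)\|\le\varepsilon_T+\sqrt{3\sigma\varepsilon_T}.$$
*With one direction as in Theorem 2(b), the same bound holds up to a factor depending only on $\nu$.*

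**Proof:** See Appendix 6. □

With $\Delta=f(x_0)-f^*$ and $\delta=\sqrt{\Delta/(LdT)}$, the Gaussian rule therefore needs $O(dL\Delta(\epsilon^{-2}+\sigma^2\epsilon^{-4}))$ queries at batch size one.

## 5 VARIANTS OF ZO-SIGNSGD

Liu et al. (2019) also use forward differences, mini-batches with fresh directions for each sample, and ZO-M-signSGD, which takes a majority vote over the signs of the individual estimates.

Forward differences have the same limit as $\mu\to0$, so Theorems 1, 2 and 4 hold for them unchanged. On P1 and P2 all $f_i$ coincide, so a batch of size $b$ acts as $bq$ directions. Spherical ZO-signSGD thus fails these two tests for every $b$ and $q$. Voting does not help either.

**Corollary 1** *With Gaussian or spherical directions, batch size one and any $q$, ZO-M-signSGD fails each of P1, P2 and P3.*

**Proof:** See Appendix 7. □

## 6 AN EXAMPLE

Let $d=3$, $\alpha=\sqrt{1+\sqrt5}$, and consider the norm
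$$f(x)=\max_l\Big|\alpha x_l-\sum_{k\ne l}x_k\Big|.$$
Up to sign and permutation, its unit gradients equal $(\alpha t,-t,-t)$ with $t^2=(3-\sqrt5)/4$. Since $\alpha=2\sqrt{1-t^2}$, we have $\arcsin(\alpha t)=2\arcsin t$. So for one spherical or Gaussian direction, the coordinates of $A(\nabla f)$ sum to zero.

From a generic start and in the limit $\mu\to0$, the coordinate sum of the iterate is therefore a martingale, for any fixed step sizes. Moreover $f(x)\ge(2-\alpha)|\sum_lx_l|/3$, with equality at $(1,1,1)$. From starts approaching that point, the largest possible expected decrease tends to zero, uniformly in the horizon. With two Gaussian directions, $\mathbb Ef(x_R)\to0$.

## 7 CONCLUSION

The law and the number of the directions determine whether ZO-signSGD converges. Two Gaussian directions give normalized gradient descent in expectation, and no single direction can do so. Our negative results for P2 and P3 concern the limit $\mu\to0$, while those for P1 hold for every $\mu$. We have not classified all laws with dependent coordinates when $q\ge2$.

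# APPENDIX

Below, $Z\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I)$ are independent of everything else.

## 1 PROOF OF PROPOSITION 1

Without constraints and for fixed $T$, only finitely many points are reachable, and they lie in $x_0+\delta\mathbb Z^d$. If $f$ is affine near such a point, the law of the step there converges, as $\mu\to0$, to that of the linearized step in (2). On P2 this holds at all reachable points, for all $T$ and almost every $x_0$. On P1 the differences are exact. In both cases we may therefore assume $\mathbb E[s_k\mid x_k]=A(\nabla f(x_k))$.

Since $\|s_k\|^2\le d$, expanding $\|x_{k+1}-z\|^2$ and summing gives, for $z\in\mathcal X$,
$$\mathbb E\langle A(\nabla f(x_R)),x_R-z\rangle\le\frac{\|x_0-z\|^2}{2\delta T}+\frac{\delta d}2\longrightarrow0.\tag{4}$$

**(d)** Take a minimizer $z$ in (4), and use convexity and the boundedness of $\nabla f$.

**(a)** Let $f(x)=\langle g,x\rangle$ and $a=A(g)\ne0$, and take $z=-a/\|a\|$. On the unit ball, $\langle a,x-z\rangle\ge\|a\|\|x-z\|^2/2$. So (4) gives $x_R\to z$ in $L^2$. Passing P1 forces $z$ to minimize $f$, and hence $a\in\mathbb Rg$.

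**(b)** The first step extends the conserved-quantity argument of Karimireddy et al. (2019). Fix $w\ne0$. Suppose that $w=\sum_{j=1}^n\alpha_jg_j$ with $\alpha_j>0$ and $\langle w,A(g_j)\rangle\le0$. For the P2 problem with these $g_j$, the sequence $\langle w,x_k\rangle$ is a submartingale, and $f(x)\ge\langle w,x\rangle/\sum_j\alpha_j$. The rule then fails when $\langle w,x_0\rangle>0$.

So the convex cone generated by $\{g:\langle w,A(g)\rangle\le0\}$ omits $w$. In particular $\langle w,A(w)\rangle>0$, and the cone lies in a half-space $\{\langle p_w,\cdot\rangle\le0\}$ with $\|p_w\|=1$. By oddness,
$$\operatorname{sign}\langle w,A(g)\rangle=\operatorname{sign}\langle p_w,g\rangle\quad\text{whenever }\langle p_w,g\rangle\ne0.\tag{5}$$
This property determines $p_w$ uniquely. Call $w$ *good* if $p_w\in\mathbb Rw$. Taking $g=w$ in (5) then shows that $p_w=w/\|w\|$. Goodness is preserved by nonzero scaling and by signed permutations. We need two more facts.

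1. Every nonzero $w\in\{0,\pm1\}^d$ is good. Indeed, the signed permutations fixing $w$ also fix $p_w$, and their common fixed space is $\mathbb Rw$.
2. If $w_1,w_2$ are good and independent, and $w\ne0$ lies in their span, then so does $p_w$. After changing signs, $w$ is a nonnegative combination of $w_1,w_2$. By (5), $\langle p_w,g\rangle\ge0$ whenever $\langle w_1,g\rangle>0$ and $\langle w_2,g\rangle>0$. Adding to such a $g$ any vector orthogonal to $w_1,w_2$ proves the claim.

We now show that each nonzero nonnegative integer vector $w$ is good, by induction on $\|w\|_1$. This is the net construction of projective geometry. If $w$ has one nonzero entry, fact 1 applies.

If $w$ has at least three nonzero entries, take $k\ne l$ in its support. The vectors $w-e_k$ and $w-e_l$ are good by induction. Hence $p_w\in\operatorname{span}(w,e_k)\cap\operatorname{span}(w,e_l)=\mathbb Rw$.

If $w=(a,b,0)$ with $a,b\ge1$ and further zeros omitted, write $w=(a-1,b-1,1)+(1,1,-1)$. Both summands are good, and their span meets $\operatorname{span}(e_1,e_2)$ in $\mathbb Rw$. So $w$ is good.

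If $A(g)\notin\mathbb Rg$, some integer vector $w$ satisfies $\langle w,g\rangle>0>\langle w,A(g)\rangle$. This contradicts (5).

**(c)** We first show that
$$\langle m,\mathbb EA(m+\xi)\rangle\ge0\quad\text{for all }m\text{ and all }\xi\sim\mathcal N(0,\Sigma),\ \Sigma\succ0.\tag{6}$$
Suppose not. Let $f(x)=H(\langle m,x\rangle)$, where $H$ is the Huber function, which has slope one on $[1,\infty)$. Start with $\langle m,x_0\rangle>1+2\|m\|$. In the limit $\mu\to0$, and while it exceeds $1$, the sequence $\langle m,x_k\rangle$ is a random walk with positive drift. Its increments have size at most $\|m\|/\sqrt T$. By Kolmogorov's inequality it stays above $1$ for $T$ steps with probability at least $3/4$. The expected error is then at least $3\|m\|/4$, a contradiction.

The map $m\mapsto\mathbb EA(m+\xi)$ is smooth and vanishes at $0$. By (6), its Jacobian $M$ at $0$ satisfies $v^\top Mv\ge0$ for all $v$. Choose $\xi=Za+\eta\zeta$, and let $A_r(a)=\mathbb EA(a+r\zeta)$. Oddness and homogeneity give
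$$M=M_\eta(a)=\mathbb E[DA_\eta(Za)]=\mathbb E\big[|Z|^{-1}DA_{\eta/|Z|}(a)\big].$$

For $\chi\in C_c^\infty(\mathbb R^d)$, put $J(r)=\int\chi\,DA_r$. Integration by parts and the bound $\|DA_r\|_\infty\le C/r$ give $\|J(r)\|\le C'\min(1,1/r)$. Also $J(r)$ tends to the distributional pairing $\langle DA,\chi\rangle$ as $r\to0$.

In $\int\chi M_\eta=\mathbb E[|Z|^{-1}J(\eta/|Z|)]$, the event $|Z|\le K\eta$ contributes $O(1+\log K)$ for $K\ge1$. On its complement, $\mathbb E[|Z|^{-1};|Z|>K\eta]\sim\sqrt{2/\pi}\log(1/\eta)$. Letting $\eta\to0$ and then $K\to\infty$, we obtain
$$M_\eta/\log(1/\eta)\longrightarrow\sqrt{2/\pi}\,DA\quad\text{in distributions.}$$

Thus $(w+ta)^\top DA(a)(w+ta)$ is a nonnegative distribution in $a$, for each fixed $w\in\mathbb R^d$ and $t\in\mathbb R$. Homogeneity gives $DA(a)a=0$, so this expression is affine in $t$. Its slope must vanish, and therefore
$$a^\top DA(a)=0.\tag{7}$$
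By the product rule, (7) is equivalent to $\nabla\Phi=A$. □

## 2 PROOF OF PROPOSITION 2

Let $\nu$ be Gaussian or spherical. Let $X,Y\in\mathbb R^q$ collect the first and second coordinates of $u_1,\dots,u_q$, and put $W=\langle X,Y\rangle/\|X\|^2$. This variable is symmetric and has a density.

Write a unit vector $g$ as $te_l+\sqrt{1-t^2}\,e'$, with $e'$ a unit vector orthogonal to $e_l$. By rotation invariance,
$$A_l(g)=\mathbb E\operatorname{sign}\big(t+\sqrt{1-t^2}\,W\big)=:\psi(t).$$
The function $\psi$ is odd, and for $t\ge0$,
$$\psi(t)=\mathbb P\big(|W|/\sqrt{1+W^2}<t\big).\tag{8}$$

In the Gaussian case $W$ has the law of $Z/\|X\|$. Hence $W/\sqrt{1+W^2}$ has the law of $Z/\sqrt{Z^2+\|X\|^2}$, a coordinate of a uniform point on $S^q$. Its density is proportional to $(1-s^2)^{(q-2)/2}$. □

## 3 PROOF OF THEOREM 1

The positive assertion follows from (3), Proposition 1(d) and Theorem 4.

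**(a)** By Proposition 1, $\nabla\Phi=A=\Phi g/\|g\|^2$. So $\Phi/\|g\|$ has zero distributional gradient on the connected set $\mathbb R^d\setminus\{0\}$.

**(b)** Suppose that $A_l(g)=\psi(g_l/\|g\|)$, where $\psi$ is odd and absolutely continuous and $\psi(1)=1$. We claim that passing any one test forces $\psi(t)=t$.

If $A$ is aligned, then $\psi(s)/s=\psi(t)/t$ for all $s,t>0$ with $s^2+t^2<1$, because $d\ge3$. So $\psi$ is linear.

If $A$ is conservative, apply the chain rule to (7) away from the coordinate axes. For almost every unit vector $a$ and every $k$, this gives
$$a_k\psi'(a_k)=a_k\sum_la_l^2\psi'(a_l).$$
Hence $\psi'(s)=\psi'(t)$ for almost every $(s,t)$ in the unit disc, and again $\psi$ is linear. This proves the claim.

Proposition 2 now settles the Gaussian case. It also settles the spherical case $q=1$, which has the same mean field. For the remaining cases, (8) shows that $\psi(t)=t$ would imply $r^2\mathbb P(|W|>r)\to1/2$ as $r\to\infty$.

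For spherical directions, each $X_j$ has a bounded density $p$. If $q\ge3$, the bound $|W|\le\sqrt q/\|X\|$ gives $\mathbb P(|W|>r)=O(r^{-3})$.

Let $q=2$. Write $Y_j=\sqrt{1-X_j^2}\,V_j$, where $V_1,V_2$ are independent, symmetric, independent of $X$, bounded by $1$, and of variance $1/(d-1)$. Substitute $X=(s/r)\theta$ with $\theta\in S^1$. The event $|W|>r$ becomes $|\langle\theta,Y\rangle|>s$. By dominated convergence,
$$r^2\mathbb P(|W|>r)\to p(0)^2\int_{S^1}\int_0^\infty\mathbb P(|\langle\theta,V\rangle|>s)\,s\,ds\,d\theta=\frac{\pi p(0)^2}{d-1}.$$
With $a=(d-1)/2$, this limit equals $\Gamma(a+\frac12)^2/(2\Gamma(a)\Gamma(a+1))$. It is less than $1/2$ by strict log-convexity of $\Gamma$.

**(c)** Let $c_d$ be the constant in (a), and fix $t\in(0,1)$. In each dimension choose a unit vector $g$ with $A(g)=c_dg$, so that $g_1\to t$ and $\max_{l\ge2}|g_l|\to0$ as $d\to\infty$. This is possible because such vectors are dense in the sphere.

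Let $X\in\mathbb R^q$ collect the first coordinates of the directions. By Lindeberg's theorem, the first coordinate of the sum in (2) converges in law to $t\|X\|^2+\sqrt{1-t^2}\,\|X\|Z$. This limit has no atoms, so
$$c_d\,t\longrightarrow\mathbb P\big(|Z|/\|X\|<t/\sqrt{1-t^2}\big).$$
Thus $c_d$ converges, and letting $t\to1$ shows that its limit is $1$. So $|Z|/\|X\|$ has the same law as for two Gaussian directions.

The characteristic function of $\log|Z|$ is $2^{is/2}\Gamma((1+is)/2)/\sqrt\pi$, which has no zeros. Dividing by it gives $\|X\|^2\sim\chi_2^2$. Taking means gives $q=2$. Taking square roots of Laplace transforms gives $X_1^2\sim\chi_1^2$. By symmetry, $X_1$ is standard Gaussian. □

## 4 PROOF OF THEOREM 2

Here $A(g)=\mathbb E[\operatorname{sign}\langle g,u\rangle\operatorname{sign}(u)]$, which depends only on the law of the line $\mathbb Ru$. For the $\ell_1$ law, apply (11) and (12) below to a linear function. They show that $A$ satisfies Proposition 1(d), which gives sufficiency in (a). Sufficiency in (b) follows from Theorem 4.

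For necessity, define a Radon measure $\omega$ on $\mathbb R^d\setminus\{0\}$ by
$$\int\chi\,d\omega=\mathbb E\int_{\mathbb R}\chi(tu)\,\frac{dt}{|t|}.$$
It is dilation invariant and determines the law of $\mathbb Ru$.

For $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, write $\chi(y)=\int\hat\chi(g)e^{i\langle g,y\rangle}dg$ with $\hat\chi$ a Schwartz function. The integrals $\int_0^K\sin(tz)\,dt/t$ converge boundedly to $\frac\pi2\operatorname{sign}z$. Hence
$$i\pi\int\hat\chi(g)\operatorname{sign}\langle g,u\rangle\,dg=\int_{\mathbb R}\chi(tu)\,\frac{dt}t.$$
Multiply by $\operatorname{sign}(u_l)$ and take expectations. Writing $\epsilon_l(y)=\operatorname{sign}(y_l)$, we get
$$i\pi\int\hat\chi A_l\,dg=\int\chi\,\epsilon_l\,d\omega.\tag{9}$$

**(b)** A conservative field has $\partial_kA_l=\partial_lA_k$. Replacing $\hat\chi$ by $\partial_k\hat\chi$ replaces $\chi$ by $-iy_k\chi$. So (9) gives $y_k\epsilon_l=y_l\epsilon_k$ for $\omega$-almost every $y$. Thus, almost surely, all nonzero coordinates of $u$ have the same modulus.

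**(a)** An aligned field has $g_kA_l=g_lA_k$. Replacing $\hat\chi$ by $ig_k\hat\chi$ replaces $\chi$ by $\partial_k\chi$. So (9) gives
$$\int(\epsilon_l\,\partial_k\chi-\epsilon_k\,\partial_l\chi)\,d\omega=0\qquad(k\ne l).\tag{10}$$

First, apply (10) to $\chi(y)\,\eta\,\theta(y_k/\eta)$. Here $\theta\in C_c^\infty(\mathbb R)$ has $\theta'(0)=1$, and $\chi\ge0$ is supported in $\{y_l>0\}$ or in $\{y_l<0\}$. Letting $\eta\to0$ gives $\int_{\{y_k=0\}}\chi\,d\omega=0$. So $\omega$ gives no mass to the coordinate hyperplanes.

Next, fix an open orthant. There the vectors $\epsilon_le_k-\epsilon_ke_l$ are constant, and they span the tangent space of the slices $\|y\|_1=r$. By (10), $\omega$ is uniform along these slices. Dilation invariance then makes it a constant multiple of $\|y\|_1^{-d}dy$ on the orthant.

Finally, take two orthants adjacent across $y_k=0$, with constants $c_+$ and $c_-$. Let $\chi\ge0$ be a bump at an interior point of their common face. Integrate (10) by parts on both sides. The interior terms cancel, leaving
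$$(c_+-c_-)\int_{\{y_k=0\}}\chi\,\|y\|_1^{-d}=0.$$
All the constants therefore agree, so $\pm u/\|u\|_1$ is uniform on the $\ell_1$ sphere. □

## 5 PROOF OF THEOREM 3

**An inequality for $\ell_1$ directions.** Let $u$ and $U$ be uniform on the unit $\ell_1$ sphere and ball, respectively. For Lipschitz $h$, the divergence theorem gives
$$\mathbb E[h(u)\operatorname{sign}(u)]=\tfrac1d\,\mathbb E\nabla h(U).\tag{11}$$

Sodin (2008, Theorem 1 and eq. (5)) proves that, under the law of $U$, a set of measure $a$ has boundary measure at least $cd\min(a,1-a)$. The constant is universal, and we take $c\le1$. By the co-area inequality, $\mathbb E\|\nabla h(U)\|\ge cd\,\mathbb E|h(U)|$ whenever $h(U)$ has median zero.

Suppose that $\langle v,\nabla f(y)\rangle\ge\gamma'>0$ for almost every $y$ within distance $\mu$ of $x$. We claim that the step $s$ of scheme (i) at $x$ satisfies
$$\langle v,\mathbb Es\rangle\ge c\gamma'/G.\tag{12}$$

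Let $D_x(u)=(f(x+\mu u)-f(x-\mu u))/(2\mu)$. Almost everywhere in the ball, $\nabla D_x$ is the average of two gradients of $f$, so
$$\langle v,\nabla D_x\rangle\ge\gamma'\ge(\gamma'/G)\|\nabla D_x\|.$$
In particular, $D_x\ne0$ almost everywhere in the ball. Let $h_\tau$ be $D_x/\tau$ clipped to $[-1,1]$. It is odd, so it has median zero. By (11) and Sodin's inequality,
$$\langle v,\mathbb E[h_\tau(u)\operatorname{sign}(u)]\rangle\ge\frac{\gamma'}{Gd}\,\mathbb E\|\nabla h_\tau(U)\|\ge\frac{c\gamma'}G\,\mathbb E|h_\tau(U)|.$$
Letting $\tau\to0$ proves (12).

**The proximal direction.** For $x\in\mathcal X$, let $\hat x$ attain $\varphi(x)$. Put $v=x-\hat x=\lambda\nabla\varphi(x)$ and $\gamma=\gamma(x)=f(x)-\varphi(x)$. Strong convexity of the proximal problem and the Lipschitz bound give
$$\|v\|^2\le4\lambda\gamma,\qquad\|v\|\le2\lambda G.\tag{13}$$

If $f$ is differentiable at $y$ and $r=\|y-x\|$, weak convexity gives
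$$\langle\nabla f(y),y-\hat x\rangle\ge f(y)-f(\hat x)-\rho\|v\|^2-\rho r^2\ge\gamma-Gr-\rho r^2.$$
Consequently
$$\langle\nabla f(y),v\rangle\ge\gamma-\kappa(r).\tag{14}$$
We next show that both schemes satisfy
$$\langle v,\mathbb Es\rangle\ge c\gamma/G-\beta.\tag{15}$$

**Scheme (i).** If $\gamma>\kappa(\mu)$, use (12) and (14). Otherwise, note that the variables $\operatorname{sign}(u_l)$ are orthonormal, so $\|\mathbb Es\|\le1$ by Bessel's inequality. Then (13) gives $\langle v,\mathbb Es\rangle\ge-2\sqrt{\lambda\kappa(\mu)}$. Both cases imply (15).

**Scheme (ii).** Condition on $y=x+\sqrt\mu\,\zeta$. Write $g=\nabla f(y)$, $\kappa=\kappa(\|y-x\|)$ and $e=\mathbb E_u|D_y(u)-\langle g,u\rangle|$. Clearly $\mathbb E\kappa\le\bar\kappa$. Convexity of $f+\frac\rho2\|\cdot\|^2$ gives
$$|D_y(u)-\langle g,u\rangle|\le\frac{f(y+\mu u)+f(y-\mu u)-2f(y)+\rho\mu^2\|u\|^2}{2\mu}.$$
The points $y\pm\mu u$ have the law of $x+\sqrt{\mu+\mu^2}\,\zeta$. The Lipschitz bound therefore yields $\mathbb Ee\le(G\sqrt{\mu d}+\rho\mu d)/2\le\bar\kappa$.

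Assume $g\neq0$ and fix a coordinate $l$. Put $z=(u_{1l},u_{2l})$ and $t=g_l/\|g\|$. The $l$th coordinate of the linearized estimate, divided by $\|z\|$, has the law of
$$\|g\|\big(t\|z\|+\sqrt{1-t^2}\,Z\big).$$
Its density is at most $1/\|g\|$, since one of the two coefficients has modulus at least $1/\sqrt2$, and the densities of $\|z\|$ and $Z$ are below $1/\sqrt2$.

Finite differences change this quantity by at most $2e$ in mean absolute value. So its sign changes with probability at most $\inf_{\tau>0}(2\tau/\|g\|+2e/\tau)=4\sqrt{e/\|g\|}$. Hence
$$\|\mathbb E[s\mid y]-A(g)\|\le2\sqrt d\,\min\{1,4\sqrt{e/\|g\|}\},$$
where the minimum is read as $1$ if $g=0$.

If $\|v\|^2\le8\lambda\kappa$, then $\|v\|$ times this bound is at most $6\sqrt{d\lambda\kappa}$. Otherwise (13) and (14) give $\|g\|\ge\|v\|/(8\lambda)$, and the product is at most $8\sqrt{8d\lambda e\|v\|}\le32\lambda\sqrt{dGe}$.

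Also, (3), (13) and (14) give $\langle v,A(g)\rangle\ge(\gamma-\kappa)/G-2\sqrt{\lambda\kappa}$, on treating $\gamma>\kappa$ and $\gamma\le\kappa$ separately. Combining these bounds and applying Jensen's inequality in $y$ proves (15).

**Summation.** We follow Davis & Drusvyatskiy (2019). Use $\hat x_k$ as a candidate in $\varphi(x_{k+1})$. Since projection is nonexpansive,
$$\lambda\varphi(x_{k+1})\le\lambda\varphi(x_k)-\delta\langle v_k,s_k\rangle+\delta^2d/2.$$
By (15), for every $n\le T$,
$$\lambda\,\mathbb E[\varphi(x_n)-f^*]+\frac{c\delta}G\sum_{k<n}\mathbb E\gamma(x_k)\le Q:=\lambda(\varphi(x_0)-f^*)+\frac{T\delta^2d}2+T\delta\beta.$$
Both terms on the left are nonnegative. Thus $\mathbb E\gamma(x_R)\le GQ/(c\delta T)$ and $\mathbb E\varphi(x_R)-f^*\le Q/\lambda$.

For (a), use $Q\le\Delta/\rho+T\delta\beta$ together with $\|\nabla\varphi\|^2\le8\rho\gamma$, which follows from (13). For (b), use $Q\le r_0^2+T\delta\beta$ and $f=\gamma+\varphi$. □

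## 6 PROOF OF THEOREM 4

In both cases $A(g)=\mathbb E[\operatorname{sign}\langle g,w\rangle\,w]$ for a random vector $w$. For the Gaussian rule, (3) allows $w=\sqrt{\pi/2}\,\zeta$. For the other rules, take $w=\operatorname{sign}(u)$.

Fix $x$. Put $m=\nabla f(x)$, $z=\langle m,w\rangle$ and $\tau_w^2=\mathbb E_\xi\langle\xi,w\rangle^2$.

As in Bernstein et al. (2018), we use Gauss's inequality. For a symmetric unimodal variable $N$ of variance $\tau^2$, it bounds $\mathbb P(|N|>t)$ by $1-t/(\sqrt3\tau)$ if $t\le2\tau/\sqrt3$, and by $4\tau^2/(9t^2)$ otherwise. In either case $\mathbb P(|N|\le t)\ge t/(t+\sqrt3\tau)$. Such a variable has no atoms away from zero. Symmetry and Cauchy–Schwarz now give
$$\langle m,\mathbb EA(m+\xi)\rangle=\mathbb E[z\operatorname{sign}(z+\langle\xi,w\rangle)]\ge\mathbb E\frac{z^2}{|z|+\sqrt3\tau_w}\ge\frac{(\mathbb E|z|)^2}{\mathbb E|z|+\sqrt3\,\mathbb E\tau_w},$$
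where $0/0=0$.

For the Gaussian rule, $\mathbb E|z|=\|m\|$ and $\mathbb E\tau_w\le\sqrt{\pi/2}\,\sigma$. So the right side is at least $F(\|m\|)$, where $F(t)=t^2/(t+3\sigma)$. For the other rules, $m\mapsto\mathbb E|z|$ is a norm because the support spans $\mathbb R^d$, and $\tau_w\le\sqrt d\,\sigma$. So the right side is at least $c_\nu F(\|m\|)$ with $c_\nu>0$.

As $\mu\to0$, the quantity $\langle m,s\rangle$ converges almost surely to its linearized value. This is trivial if $m=0$. If $m\ne0$, then $m+\xi\ne0$ almost surely, so no coordinate of the linearized Gaussian estimate vanishes. For the other rules, $z\ne0$ implies $z+\langle\xi,w\rangle\ne0$ almost surely, and $z=0$ contributes nothing.

Only finitely many points are reachable in $T$ steps. Summing $f(x_{k+1})\le f(x_k)-\delta\langle\nabla f(x_k),s_k\rangle+Ld\delta^2/2$ therefore gives, for the Gaussian rule,
$$\limsup_{\mu\to0}\mathbb EF(\|\nabla f(x_R)\|)\le\varepsilon_T.$$
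For the other rules the bound is $\varepsilon_T/c_\nu$. The function $F$ is convex, and $F(t)\le\varepsilon$ implies $t\le\varepsilon+\sqrt{3\sigma\varepsilon}$. Jensen's inequality completes the proof. □

## 7 PROOF OF COROLLARY 1

The proof of Proposition 1 applies unchanged to the majority vote. Its steps lie in $\{0,\pm1\}^d$, and its mean field is odd, scale invariant and commutes with signed permutations.

By Proposition 2, the $q$ votes in coordinate $l$ are independent signs with mean $a=\frac2\pi\arcsin(g_l/\|g\|)$. Their majority has mean $P_q(a)$, where $P_q$ is an odd polynomial with $P_q(1)=1$. By the claim in Appendix 3(b), passing any test would force $P_q(a)=\sin(\pi a/2)$ on $[-1,1]$. No polynomial satisfies this identity. □
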